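# The Exact Cost of Bayes Mixtures in f-Divergence Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistician names a probability measure $Q$ on a complete separable metric space and pays $D_f(P_\theta\|Q)$, where $P_\theta$ is an unknown member of a given family. For relative entropy, Haussler proved that nothing is lost by confining $Q$ to the closure of the mixtures of the family. We determine how far this extends, for convex $f\ge0$ with $f(1)=0$ and $f(t)\to\infty$ as $t\to\infty$. The largest possible value of the confined game, given a bound on the minimax value, equals the value of an extremal problem for two random variables. It is finite if and only if $f(0)<\infty$ and $f(s)f^{-1}(s)=O(s^2)$. Otherwise there are compact families of arbitrarily small minimax value on which every limit of mixtures has infinite worst-case loss. If $f(0)<\infty$ and $f(t)\sim t\exp(c(\log t)^\gamma)$ with $c,\gamma>0$, the worst ratio of the two values, in the limit of large values, is $1$, $e^{c^2/2}$ or $\infty$ according as $\gamma$ is below, at or above $1/2$. We also find the exact trade-off between any two Rényi orders in $(0,\infty)$.

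**Index terms:** minimax risk, Bayes mixture, f-divergence, Rényi divergence, relative entropy, lower bounds, density estimation

## 1 Introduction

A statistician receives independent observations from an unknown member of a family $\{P_\theta:\theta\in\Theta\}$ and must estimate their distribution before each one arrives. The usual Bayesian estimate is the predictive distribution, which is always a mixture $\int P_\theta\,d\mu(\theta)$. The cost of using only mixtures can be studied in a single round, in which the statistician names $Q$ and Nature names $\theta$. Write $\overline V$ for the minimax loss, and $V^*$ for the minimax loss when $Q$ must be a limit of mixtures.

For relative entropy loss, Haussler [5] proved that $\overline V$ equals the maximin value and that $V^*=\overline V$ (see also Kemperman [7]). The first equality is not special to relative entropy. It was obtained for $f$-divergences by Csiszár [2] and by Gushchin and Zhdanov [4], and for Rényi divergences by Nakiboğlu [10]. Those results leave $Q$ unrestricted.

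The second equality rests on the fact that a mixture is the best reply to a prior. That is a property of Bregman divergences, and relative entropy is, up to scale, the only $f$-divergence among them [6]. Under Rényi loss the best reply is a normalized power mean [11], and for orders above one the Jeffreys mixture of memoryless sources misses the asymptotic minimax constant [13]. These facts do not say how much the *best* mixture can lose on an arbitrary family.

We answer that question. Theorem 1 gives the exact worst case of $V^*$ in terms of $\overline V$, and allows the two values to be measured by different divergences. Theorems 2 and 3 show that $V^*=O(\overline V+1)$ holds uniformly over families exactly when

$$f(0)<\infty\qquad\text{and}\qquad f(s)f^{-1}(s)=O(s^2)\quad(s\to\infty).\tag{1}$$

Here $f$ is normalized as in the abstract. If $f(t)$ is comparable to $(t-1)^2$ near $1$, the same condition is equivalent to $V^*=O(\overline V)$. When (1) fails, $V^*$ can be infinite while $\overline V$ is arbitrarily small.

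The boundary is not at $t\log t$. Haussler's equality survives up to a constant for losses growing as fast as $t\exp(c\sqrt{\log t})$, and for none that outgrow all of these (Corollary 1). Theorem 4 treats Rényi losses, and Corollary 2 returns to the sequential game.

For losses of superlinear growth, we pass from finite to general families by the compactness argument of [5]. Bounded losses need a different argument (Lemma 5), because a family that is not tight then has a finite value. The pairing of the orders $\alpha$ and $2-1/\alpha$ in Theorem 4, and the moment inequality behind it, are known for conditional Rényi entropies [12]. The borderline $\exp\sqrt{\log t}$ is familiar from the asymptotic inversion of regularly varying functions [1]. To our knowledge, its role in this game and the exact trade-offs are new.

## 2 Preliminary Definitions

A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ and $f(t)\to\infty$ as $t\to\infty$. Put $f(0)=f(0+)$. For $s>0$, let $f^{-1}(s)$ be the solution $t>1$ of $f(t)=s$. Define

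$$g_f(t)=f(t)/t\quad(t\ge1),\qquad g_f(t)=0\quad(0\le t\le1).$$

This function is continuous and nondecreasing, and

$$t\,g_f(t)\le f(t)\le f(0)+t\,g_f(t).\tag{2}$$

Its limit at infinity is written $f'(\infty)$, and $f$ is *superlinear* if this limit is infinite.

Let $\hat f(r,b)=bf(r/b)$ for $b>0$ and $\hat f(r,0)=rf'(\infty)$, with $0\cdot\infty=0$. Then $\hat f$ is convex, homogeneous and lower semicontinuous on $[0,\infty)^2$. For Borel probability measures $P,Q$ on a complete separable metric space $X$, with densities $p,q$ relative to a common dominating measure, set

$$D_f(P\|Q)=\int\hat f(p,q).$$

We use three standard facts [8, 9]. The divergence $D_f$ is jointly convex, it is weakly lower semicontinuous, and it does not increase when one Markov kernel is applied to both arguments.

A *family* is a nonempty Borel set $\{P_\theta:\theta\in\Theta\}$ of probability measures on $X$. A prior $\mu$ gives the mixture $P_\mu=\int P_\theta\,d\mu(\theta)$, and $\overline{\mathcal M_\Theta}$ is the weak closure of the set of mixtures. Following [5], let

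$$\overline V_f=\inf_Q\sup_\theta D_f(P_\theta\|Q),\qquad V_f^*=\inf_{Q\in\overline{\mathcal M_\Theta}}\sup_\theta D_f(P_\theta\|Q).$$

For generators $f,h$ and $v>0$, the quantity to be determined is

$$\Psi_{f,h}(v)=\sup\{V_h^*:\overline V_f\le v\},$$

where the supremum is over all spaces and families. We abbreviate $\Psi_{f,f}$ to $\Psi_f$.

A pair $(R,B)$ of nonnegative random variables is *admissible* if $E[R\mid B]=1$ and $EB=1$. Its *cost* is $E\hat f(R,B)$ and its *gain* is $Eh(R)$. For $v\ge0$ let

$$\psi(v)=\sup\{Eh(R):(R,B)\text{ admissible},\ E\hat f(R,B)\le v\}.$$

The laws of admissible pairs form a convex set, and $(1,1)$ has zero cost and gain. Hence $\psi$ is concave and nondecreasing, and $\psi(v)/v$ is nonincreasing. On $(0,\infty)$, therefore, $\psi$ is either finite and continuous or identically infinite.

Finally, $S^+$ is the positive part of a signed measure $S$. For nonnegative measures, $\|S\|$ is the total mass and $S\wedge T$ is the minimum.

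## 3 Results

We begin with the construction that supplies all the lower bounds.

**Lemma 1** *Let $v>0$ and $y<\psi(v)$. Some finite family on a finite set has $\overline V_f\le v$ and $V_h^*>y$. If $\psi(v)=\infty$, some family on $\mathbb N$, compact in total variation, has $\overline V_f\le v$ and $V_h^*=\infty$.*

Proof: Take an admissible pair of cost at most $v$ and gain above $y$. Using conditional quantiles, we may assume that $R$ is a function of $(B,U)$, where $U$ is uniform on $[0,1]$ and independent of $B$.

Choose refining finite partitions of $[0,\infty)$ that generate its Borel sets. Let $z$ range over the cells of the $n$th partition with $w_z=\Pr(B\in z)>0$. Divide $[0,1]$ into $N=2^n$ equal intervals $I_j$, $j\in\mathbb Z_N$, and put

$$b_z=E[B\mid B\in z],\qquad r_{z,j}=E[R\mid B\in z,\ U\in I_j].$$

For $\theta\in\mathbb Z_N$ define

$$P_\theta(z,j)=w_zr_{z,j+\theta}/N,\qquad Q(z,j)=w_zb_z/N.$$

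These are probability measures, and every $P_\theta$ has first marginal $w$. By independence, $(r_{z,j},b_z)$ is the conditional mean of $(R,B)$ on the cell $(z,j)$. Jensen's inequality therefore gives $D_f(P_\theta\|Q)\le v$.

Any mixture $M$ also has first marginal $w$, so the average of its $N$ cyclic shifts is $\bar M(z,j)=w_z/N$. Shift invariance and convexity give

$$\max_\theta D_h(P_\theta\|M)\ge D_h(P_0\|\bar M)=\sum_{z,j}\frac{w_z}{N}h(r_{z,j}).$$

By martingale convergence and Fatou's lemma, the right side exceeds $y$ for large $n$.

If $\psi(v)=\infty$, take such families $\{P^k_{\theta_k}\}$ and strategies $Q^k$ with $y=4^k$, on disjoint finite subsets of $\mathbb N$, for $k\ge1$. For $\theta=(\theta_1,\theta_2,\ldots)$ let $P_\theta=\sum_k2^{-k}P^k_{\theta_k}$. This family is a continuous image of a product of finite sets, so it is compact. The strategy $\sum_k2^{-k}Q^k$ loses at most $v$.

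On the $k$th block, every member of $\overline{\mathcal M_\Theta}$ is $2^{-k}$ times a mixture of the $k$th family. Its worst-case loss is thus at least $2^k$ for every $k$. □

In the other direction, every prior produces an admissible pair.

**Lemma 2** *If $\mu$ is finitely supported and $\int D_f(P_\theta\|Q)\,d\mu\le v$, then $\int D_h(P_\theta\|P_\mu)\,d\mu\le\psi(v)$.*

Proof: Choose a $P_\mu$-null set carrying the singular part of $Q$ relative to $P_\mu$. Apply the kernel that replaces each point of this set by a sample from $P_\mu$ and fixes all other points. It fixes every $P_\theta$ with $\mu(\theta)>0$, so we may assume $Q\ll P_\mu$.

Draw $\theta$ from $\mu$ and, independently, $x$ from $P_\mu$. Put

$$R=\frac{dP_\theta}{dP_\mu}(x),\qquad B=\frac{dQ}{dP_\mu}(x).$$

Then $E[R\mid x]=1$ and $EB=1$, so the pair is admissible. Its cost and gain are the two integrals in the statement. □

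The next lemma turns an average bound into a worst-case bound. It uses Fan's inequality [3]: if $C$ is compact and convex, and $\Phi:C\times C\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then some $\mu\in C$ satisfies $\sup_\nu\Phi(\mu,\nu)\le\sup_\nu\Phi(\nu,\nu)$.

**Lemma 3** *Let $\Theta$ be finite, and let $\ell_\theta$ be nonnegative lower semicontinuous functions of a strictly positive prior. If $\sum_\theta\mu(\theta)\ell_\theta(\mu)\le w<\infty$ for all such priors, then $\inf_\mu\max_\theta\ell_\theta(\mu)\le w$.*

Proof: Apply Fan's inequality to $\Phi(\mu,\nu)=\sum_\theta\nu(\theta)\ell_\theta(\mu)$ on the priors with all weights at least $\epsilon$. The hypothesis makes $\Phi$ finite there. The resulting $\mu$ satisfies $(1-|\Theta|\epsilon)\ell_\theta(\mu)\le w$ for every $\theta$. Let $\epsilon\to0$. □

We now pass to infinite families. Fix $w<\infty$. For finite $F\subseteq\Theta$, let $C_F$ be the set of finite mixtures $M$ of the whole family such that $D_h(P_\theta\|M)\le w$ for all $\theta\in F$. These sets are convex and decrease as $F$ grows.

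**Lemma 4** *If $h$ is superlinear and every $C_F$ is nonempty, then $V_h^*\le w$.*

Proof: Let $\theta\in F$ and $M\in C_F$. Splitting a Borel set $A$ according to whether $dP_\theta/dM\le t$ gives, for large $t$,

$$P_\theta(A)\le tM(A)+w/g_h(t).$$

Suppose the family is not uniformly tight. The proof of Lemma 4 in [5] then supplies $\delta>0$, members $P_1,P_2,\ldots$, and disjoint Borel sets $A_i$ with $P_i(A_i)\ge\delta$. Choose $t$ with $w/g_h(t)\le\delta/2$. For every $n$, some probability measure gives mass at least $\delta/(2t)$ to each of $A_1,\ldots,A_n$. This is impossible.

The family is thus uniformly tight, and $\overline{\mathcal M_\Theta}$ is compact [5, Lemma 1]. Its closed subsets $\{M:D_h(P_\theta\|M)\le w\}$ have the finite intersection property, so they have a common point. □

Without tightness, the measures in $C_F$ may lose mass as $F$ grows. We retain nearly as much mass as possible and show that the rest is of almost no use against any fixed $P_\theta$.

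**Lemma 5** *If $h(0)$ and $h'(\infty)$ are finite and every $C_F$ is nonempty, then $V_h^*\le w$.*

Proof: Fix $\epsilon>0$. We first find $\gamma>0$ such that, for all probability measures $P,M,M'$,

$$\|P\wedge(M-M')^+\|\le\gamma\quad\Longrightarrow\quad D_h(P\|M')\le D_h(P\|M)+\epsilon.\tag{3}$$

The function $a(p,m)=h'(\infty)p+h(0)m-\hat h(p,m)$ is continuous, concave and homogeneous, and it vanishes on both axes. It is therefore nonnegative, and it is nondecreasing and subadditive in $m$. Continuity on the segment $p+m=1$ gives $C>0$ with

$$a(p,m)\le\tfrac\epsilon4(p+m)+C\min(p,m).$$

Hence

$$D_h(P\|M')-D_h(P\|M)\le\int a\big(p,(m-m')^+\big)\le\tfrac\epsilon2+C\|P\wedge(M-M')^+\|,$$

which proves (3).

For a finite nonnegative measure $S$, put

$$d_F(S)=\inf_{M\in C_F}\|(S-M)^+\|.$$

This is convex in $S$, Lipschitz in total variation, and nondecreasing in $F$. Call $S$ *covered* if $d_F(S)=0$ for all $F$. The zero measure is covered, and the supremum $s$ of the masses of covered measures is at most $1$. Choose a covered $S$ with $\|S\|>s-\gamma/2$, and a finite mixture $M'$ with $\|(S-M')^+\|\le\gamma/2$.

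Suppose that $D_h(P_\theta\|M')>w+\epsilon$ for some $\theta$. Let $F\ni\theta$ and $M\in C_F$. By (3) and the inequality $(M-M')^+\le(M-S)^++(S-M')^+$, the measure $T=P_\theta\wedge(M-S)^+$ has mass at least $\gamma/2$. Also $(S+T-M)^+=(S-M)^+$. Since $S$ is covered, it follows that for every $\delta>0$ the set

$$\Big\{u\in L^2(P_\theta):0\le u\le1,\ \int u\,dP_\theta\ge\gamma/2,\ d_F(S+uP_\theta)\le\delta\Big\}$$

is nonempty.

These sets are bounded, closed and convex, hence weakly compact. They shrink as $F$ grows and $\delta$ decreases, so they have a common element $u$. Then $S+uP_\theta$ is covered and has mass above $s$, a contradiction. Thus $M'$ loses at most $w+\epsilon$ against every $\theta$. □

One more case is needed when $h=f$.

**Lemma 6** *If $h=f$ and $f(0)=\infty$, then $\psi(v)=\infty$ for all $v>0$.*

Proof: Let $0<\delta<b<1$. Give $(R,B)$ the values $(1,2-b)$, $(\delta,b)$ and $(2-\delta,b)$ with probabilities $\frac12,\frac14,\frac14$. This pair is admissible, and its gain is at least $y=f(\delta)/4$. Since $f(\delta/b)\le f(\delta)$, its cost is at most $by+C_b$, with $C_b$ independent of $\delta$.

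As $\delta\to0$ we have $y\to\infty$. Monotonicity of $\psi(v)/v$ now gives $\psi(v)/v\ge1/b$ for all $v>0$. Let $b\to0$. □

These lemmas identify the worst case.

**Theorem 1** *Let $f,h$ be generators with $h(0)<\infty$ or $h=f$. For every $v>0$,*

$$\Psi_{f,h}(v)=\sup\{Eh(R):R,B\ge0,\ E[R\mid B]=1,\ EB=1,\ E\hat f(R,B)\le v\}.$$

*Finite families on finite sets suffice to approach this value.*

Proof: Lemma 1 gives $\Psi_{f,h}\ge\psi$. For the reverse inequality we may assume that $\psi$ is finite, and so $h(0)<\infty$ by Lemma 6.

Suppose $\overline V_f\le v$ and $w>\psi(v)$. By continuity, choose $v'>v$ with $\psi(v')<w$, and then choose $Q$ with $\sup_\theta D_f(P_\theta\|Q)\le v'$. On each finite subfamily, apply Lemmas 2 and 3 with $\ell_\theta(\mu)=D_h(P_\theta\|P_\mu)$. They show that every $C_F$ is nonempty. Lemma 4 or Lemma 5 gives $V_h^*\le w$. □

For relative entropy, $f(t)=t\log t-t+1$, and admissible pairs satisfy

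$$E\hat f(R,B)=Ef(R)+E\hat f(1,B).$$

The gain never exceeds the cost, which recovers Haussler's equality $V^*=\overline V$.

For total variation, $f(t)=|t-1|/2$, the theorem gives

$$\Psi_f(v)=2v-v^2\qquad(0<v<1).$$

To see this, put $x=E[\min(R,B)\mid B]$ and $y=E[\min(R,1)\mid B]$. The cost is $1-Ex$ and the gain is $1-Ey$. Multiplying $x\le\min(1,B)$ by $x\le\max(1,B)y$ gives $x^2\le By$, and so $(Ex)^2\le Ey$ by Cauchy–Schwarz.

For sharpness, and for later use, let $Z_s$ denote a variable equal to $s\ge1$ with probability $1/s$ and to $0$ otherwise. Take $(R,B)=(Z_{1/w},1/w)$ with probability $w=1-v$, and $(Z_s,0)$ otherwise. Then $Ex=w$, and $Ey\to w^2$ as $s\to\infty$.

We next solve the extremal problem for large $v$. Define

$$\kappa(f,h)=\inf_{0<\eta\le1}\ \limsup_{t\to\infty}\frac{g_h(\eta f(t))}{g_f(t)}.$$

**Theorem 2** *Let $f,h$ be generators with $f(0),h(0)<\infty$ and $f$ superlinear. Then*

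$$\lim_{v\to\infty}\frac{\Psi_{f,h}(v)}v=\inf_{v>0}\frac{\Psi_{f,h}(v)}v=\kappa(f,h).$$

*This number is finite if and only if $h(s)f^{-1}(s)=O(s^2)$.*

Proof: By Theorem 1 we may work with $\psi$, for which the limit equals the infimum.

For the lower bound, fix $v\ge1$. For large $t$ put

$$\epsilon=v/g_f(t)<1,\qquad s=f(t)/(2v)\ge1.$$

Take $(R,B)=(Z_s,\frac1{2\epsilon})$ with probability $\epsilon$, and $(1,\frac1{2(1-\epsilon)})$ otherwise. This pair is admissible.

Since $2\epsilon s=t$, the event $Z_s=s$ contributes exactly $\epsilon g_f(t)=v$ to the cost. The other two events together contribute at most $c_0=\max_{[0,2]}f$. The gain is at least $\epsilon g_h(s)$. Hence

$$\psi(v+c_0)\ge v\limsup_{t\to\infty}\frac{g_h(f(t)/(2v))}{g_f(t)}\ge v\,\kappa(f,h).$$

For the upper bound, let $\kappa(f,h)<K<\infty$. Choose $\eta$ and $t_0\ge1$ with $g_h(\eta f(t))\le Kg_f(t)$ for $t\ge t_0$. Let $r\ge0$ and $b>0$. Since $g_f$ is continuous, nondecreasing and unbounded, some $t\ge\max(r/b,t_0)$ satisfies

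$$g_f(t)=\max\{g_f(r/b),\ g_f(t_0),\ b/\eta\}.$$

Then $r\le tb\le\eta f(t)$, and therefore

$$g_h(r)\le K\big(g_f(r/b)+g_f(t_0)+b/\eta\big).$$

Multiply by $r$ and use (2). With $C$ independent of $r$ and $b$, we obtain

$$h(r)\le K\hat f(r,b)+h(0)+Cr(1+b).\tag{4}$$

This also holds for $b=0$, since $f$ is superlinear. Admissible pairs have $E[R(1+B)]=2$, so $\psi(v)\le Kv+h(0)+2C$.

Finally, with $s=\eta f(t)$ large,

$$\frac{g_h(\eta f(t))}{g_f(t)}=\frac{\eta\,h(s)f^{-1}(s/\eta)}{s^2}\ge\eta\,\frac{h(s)f^{-1}(s)}{s^2},$$

with equality when $\eta=1$. This proves the last assertion. □

Thus $s^2/f^{-1}(s)$ is the fastest growth of a loss that mixtures can control, given a bound on $\overline V_f$. In particular, no $f$ covered by Theorem 2, however fast it grows, controls the $\chi^2$ loss of the best mixture.

Taking $h=f$ leads to the following dichotomy.

**Theorem 3** *For a generator $f$, the following are equivalent.*

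*(a) Condition (1) holds.*

*(b) There is $K<\infty$ such that $V_f^*\le K(\overline V_f+1)$ for every family.*

*(c) Every family with $\overline V_f<\infty$ has $V_f^*<\infty$.*

*If they fail, then for every $v>0$ some compact family on $\mathbb N$ has $\overline V_f\le v$ and $V_f^*=\infty$.*

*If $f(t)/(t-1)^2$ is bounded above and away from zero near $t=1$, they are also equivalent to:*

*(d) There is $K<\infty$ such that $V_f^*\le K\overline V_f$ for every family.*

*In that case the least constant in (d) is the least $K$ for which*

$$Ef(R)\le K\,E\hat f(R,b)\quad\text{for all constants }b\ge0\text{ and all }R\ge0\text{ with }ER=1.\tag{5}$$

Proof: If $f(0)$ and $f'(\infty)$ are finite, then $f(s)f^{-1}(s)\sim s^2$ and $D_f$ is bounded, so (a), (b) and (c) all hold. In the remaining cases, Lemma 6 and Theorem 2 show that $\psi$ is finite exactly when (a) holds. A finite $\psi$ gives (b), by concavity and Theorem 1, and (b) gives (c). An infinite $\psi$ gives the compact family, by Lemma 1, and this violates (c).

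Now assume the condition near $1$. We show that (5) and (d) hold for the same constants. Conditioning on $B$ shows that (5) implies $\psi(v)\le Kv$, and hence (d).

Conversely, assume (d) and take $R,b$ with $E\hat f(R,b)<\infty$. Use $(R,b)$ with a small probability $\lambda$, and $(1,\frac{1-\lambda b}{1-\lambda})$ otherwise. This admissible pair has gain $\lambda Ef(R)$ and cost $\lambda E\hat f(R,b)+O(\lambda^2)$. Theorem 1 and $\lambda\to0$ give (5).

Clearly (d) implies (b). It remains to derive (5) from (a). Below, $C$ denotes constants depending only on $f$. Put $J=E\hat f(R,b)$, so that $J\ge\hat f(1,b)$ by Jensen's inequality.

First let $b\notin[\frac12,2]$. We have $\hat f(1,b)\ge bf(\frac12)$ for $b>2$ and $\hat f(1,b)\ge g_f(2)$ for $b<\frac12$. Thus $1+b\le CJ$. Also $Ef(R)\le CJ+C(1+b)$, by (4) if $f$ is superlinear and by (2) otherwise. This proves (5) for these $b$.

Now let $b\in[\frac12,2]$. There is $A\ge2$ with $f(2a)\le Cf(a)$ for $a\ge A$. This is immediate if $f'(\infty)<\infty$. Otherwise it follows from $\kappa(f,f)<\infty$, because $2a\le\eta f(a)$ for any fixed $\eta$ and large $a$.

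On $[0,2A]$, the function $f(t)$ is comparable to $(t-1)^2$. Moreover $(ab-1)^2\le8(a-1)^2+2(b-1)^2$. Treating $a\le A$ and $a>A$ separately, we find

$$f(ab)\le C\big(f(a)+(b-1)^2\big)\qquad(a\ge0).$$

Put $a=R/b$ and take expectations. Since $(b-1)^2\le C\hat f(1,b)\le CJ$, this proves (5). □

The next corollary locates the boundary.

**Corollary 1** *Let $f$ be a superlinear generator with $f(0)<\infty$, and put*

$$c_f=\limsup_{t\to\infty}\frac{\log(f(t)/t)}{\sqrt{\log t}}\in[0,\infty].$$

*Then $\Psi_f(v)\ge e^{c_f^2/2}\,v$ for all $v>0$. If $f(t)\sim t\exp(c(\log t)^\gamma)$ with $c,\gamma>0$, then*

$$\lim_{v\to\infty}\frac{\Psi_f(v)}v=\begin{cases}1,&\gamma<1/2,\\ e^{c^2/2},&\gamma=1/2,\\ \infty,&\gamma>1/2.\end{cases}$$

Proof: Write $g=g_f$ and $\kappa=\kappa(f,f)$. Superlinearity gives $\kappa\ge1$. Let $\kappa<K<\infty$, and choose $\eta$ with $g(\eta f(t))<Kg(t)$ for large $t$.

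Choose $s_j$ with $g(s_j)=K^j$. For large $j$ we have $g(\eta K^js_j)<g(s_{j+1})$, and so $s_{j+1}>\eta K^js_j$. Consequently

$$\log s_j\ge(\tfrac12-o(1))\,j^2\log K.$$

On $[s_j,s_{j+1}]$ we have $\log g\le(j+1)\log K$. Hence $c_f\le\sqrt{2\log K}$. Thus $\kappa\ge e^{c_f^2/2}$, and Theorem 2 gives the first assertion and the case $\gamma>1/2$.

For $\gamma\le1/2$, put $u=\log t$. For each fixed $\eta$,

$$\log\frac{g(\eta f(t))}{g(t)}=c\big(u+cu^\gamma+O(1)\big)^\gamma-cu^\gamma+o(1)=c^2\gamma\,u^{2\gamma-1}+o(1).$$

Theorem 2 gives the other two cases. □

For Rényi losses the trade-off can be found at every $v$. The divergence of order $\alpha\ne1$ is $(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$, and order $1$ is relative entropy.

**Theorem 4** *Let $\alpha,\beta,v\in(0,\infty)$. Over all families whose minimax value of order $\alpha$ is at most $v$, the supremum of the value $V^*$ of order $\beta$ is*

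$$\begin{cases}v,&\beta\le2-1/\alpha,\\[1mm] \dfrac{1-\alpha}{\alpha(1-\beta)}\,v,&2-1/\alpha<\beta<1,\\[3mm] \infty,&\text{otherwise.}\end{cases}$$

*In particular, for $\beta=\alpha$ it is $v/\alpha$ when $\alpha\le1$, and infinite when $\alpha>1$.*

Proof: Rényi divergence is a continuous increasing function of $D_{f_\alpha}$, where

$$f_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha-1},\qquad f_1(t)=t\log t-t+1.$$

All these generators have $f_\alpha(0)=1$. By Theorem 1, we must find the supremum of $y$ subject to $x\le v$ over admissible pairs, where

$$x=\frac{\log E[R^\alpha B^{1-\alpha}]}{\alpha-1},\qquad y=\frac{\log ER^\beta}{\beta-1}.$$

At order one, these mean the cost and gain for $f_1$.

The pair $(Z_{e^v},1)$ has $x=y=v$, which gives the lower bound in the first line. For $\alpha<1$, take $(1,1/w)$ with probability $w=e^{-v(1-\alpha)/\alpha}$, and $(Z_s,0)$ otherwise. Then $x=v$. As $s\to\infty$, $y$ tends to $\log(1/w)/(1-\beta)$ if $\beta<1$, and to infinity if $\beta\ge1$. For $\alpha\ge1$ and $\beta>2-1/\alpha$, we have $f_\beta(s)f_\alpha^{-1}(s)/s^2\to\infty$, so Theorem 2 applies. This proves all the lower bounds.

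For the upper bounds, let $\alpha\ne1$ and $x\le v$. Put $\Lambda(a)=\log E[R^a\mid B]$ and $W=e^{\Lambda(\alpha)/\alpha}$. Hölder's inequality and $EB=1$ give

$$x\ge\frac\alpha{\alpha-1}\log EW.\tag{6}$$

Both $\Lambda(a)/a$ and $\Lambda(a)/(a-1)$ are nondecreasing. The first statement is Lyapunov's inequality, and the second follows from convexity and $\Lambda(1)=0$.

If $\alpha>1$ and $\beta=2-1/\alpha$, then $1<\beta\le\alpha$ and $\beta-1=(\alpha-1)/\alpha$. Thus $\Lambda(\beta)\le\Lambda(\alpha)/\alpha$. It follows that $ER^\beta\le EW$, and (6) gives $y\le x$.

If $\alpha<1$ and $2-1/\alpha\le\beta<1$, then $\Lambda(\alpha)\le0$. For $\beta\le\alpha$ we have $\Lambda(\beta)\ge\frac{1-\beta}{1-\alpha}\Lambda(\alpha)$, and for $\beta\ge\alpha$ we have $\Lambda(\beta)\ge\frac\beta\alpha\Lambda(\alpha)$. Both coefficients are at most $1/\alpha$. Hence $ER^\beta\ge EW$, and (6) gives

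$$y\le\frac{1-\alpha}{\alpha(1-\beta)}\,x.$$

The case $\alpha=\beta=1$ is Haussler's equality. The cases $\beta<2-1/\alpha$ follow because Rényi divergence is nondecreasing in its order. □

We finish with the sequential game. The observations $Y_1,\ldots,Y_n$ are independent with law $P_\theta$, and the estimate $\hat P_t$ is a measurable function of $Y_1,\ldots,Y_{t-1}$. Fix weights $\pi_t\ge0$ with sum one, and define the risk as

$$\sum_t\pi_t\,E_\theta D_f(P_\theta\|\hat P_t).$$

Equal weights give the cumulative risk per round. The choice $\pi_n=1$ gives density estimation from $n-1$ observations.

**Corollary 2** *Let $f$ be a generator and $v>0$.*

*(i) Suppose that (1) holds, $\Theta$ is finite, and some strategy has risk at most $v$ for all $\theta$. For every $\epsilon>0$, the predictive distributions of some single prior have risk at most $\Psi_f(v)+\epsilon$ for all $\theta$.*

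*(ii) If (1) fails, there is a compact family on a countable set for which a constant estimate loses at most $v$, while every strategy with values in $\overline{\mathcal M_\Theta}$ has infinite worst-case expected loss in every round.*

Proof: For (i), let $\ell_\theta(\mu)$ be the risk of the predictive distributions of a strictly positive prior $\mu$. It is lower semicontinuous by Fatou's lemma. In each round, apply Lemma 2 to the posterior, with $Q$ the estimate made by the given strategy. Average over the data and the rounds. Concavity of $\psi$ gives $\sum_\theta\mu(\theta)\ell_\theta(\mu)\le\psi(v)$, and Lemma 3 applies.

For (ii), take the family of Theorem 3 and replace each $P_\theta$ by $(P_\theta+\delta_*)/2$, where $*$ is a new point. Modify the strategy from Lemma 1 in the same way. Under every $\theta$, the first $t-1$ observations all equal $*$ with probability $2^{1-t}$. On that event the estimate is $(M+\delta_*)/2$, where $M$ is one fixed limit of mixtures of the original family. Its worst-case loss is infinite. □

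## 4 Discussion

The lower bound in Theorem 2 shows where mixtures fail. Every member of the family gives a certain event the same small probability $\epsilon$, so every mixture must do likewise. An unrestricted statistician can give the event probability $1/2$ at bounded cost, which shrinks the likelihood ratios on it by a factor of order $1/\epsilon$. A ratio $t$ is affordable when $\epsilon$ is about $t/f(t)$, and the mixture then faces a ratio of about $f(t)$. Condition (1) says that moving from $t$ to $f(t)$ changes the loss per unit of probability by only a bounded factor.

Our bounds concern the worst family, and a particular model may behave much better. For bounded losses, Lemma 5 bounds the infimum $V^*$ but does not show that it is attained. The positive part of Corollary 2 is proved only for finite $\Theta$, although its bound depends on neither $|\Theta|$ nor $n$. It remains to determine for which infinite families a single prior achieves that bound in the sequential game.
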